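# INERTIAL NORMAL S-TYPE VERSUS PLAIN TSENG'S ALGORITHM ON RESCALED MONOTONE AFFINE OPERATORS: A SHARP QUASI-POLYNOMIAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Tseng's extragradient algorithm with the inertial normal S-type algorithm of Sahu and Singh on one and the same problem. Both are started at rest, with the same step size and constant admissible parameters. The halving time of an algorithm is the number of iterations it needs to halve the distance to the solution, from the worst starting point in the unit ball around the solution. We consider $L$-Lipschitz operators $Ax=f(x)N(x-p)$, where $f>0$, $N$ is a fixed invertible monotone matrix and the constraint is inactive. Suppose that one algorithm has halving time at most $H$. If $N$ is not a multiple of the identity, the largest possible halving time of the other is
$$H^{\frac12\log_2H-2\log_2\log_2H+O(1)},$$
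whichever of the two is the faster one. If $N$ is a multiple of the identity, the halving times agree up to a constant factor. The upper bound also holds in Hilbert spaces, for Lipschitz pseudo-monotone operators with a unique zero whose direction field satisfies a scale-invariant Lipschitz condition.

**Mathematics Subject Classification.** 47J20, 47J25, 65K15.

**Keywords.** Pseudo-monotone mapping, Tseng's extragradient method, normal S-iteration, lower bounds.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $A:X\to X$ be $L$-Lipschitz. The variational inequality problem $\mathrm{VI}(C,A)$ asks for $p\in C$ with
$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Korpelevich's extragradient method [7] solves monotone problems of this kind with two projections per iteration. Tseng's method [13] needs only one. It iterates the operator
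$$Tz=u-\mu(Au-Az),\qquad u=P_C(z-\mu Az),\qquad 0<\mu<1/L.\tag{1.2}$$
Relaxed and inertial versions for pseudo-monotone operators are studied in [2, 3].

Sahu and Singh [12] inserted $T$ into the normal S-iteration of [11] and added inertia:
$$z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=T\big((1-\beta_n)z_n+\beta_nTz_n\big).\tag{1.3}$$
Their theorem gives weak convergence, but the purpose of (1.3) is speed. In their experiment it needs 49 iterations where Tseng's method needs 107. The test operator, taken from [2], has the form
$$Ax=f(x)N(x-p),\tag{1.4}$$
with a positive function $f$ and a monotone matrix $N$.

The theoretical case for the S-iteration rests on a comparison for contractions in [11]. As Zălinescu [14] explains, comparisons of that type order upper bounds for the errors, and not the errors themselves. Direct comparisons of fixed point iterations, such as [10], assume a contractive condition, which $T$ need not satisfy.

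In this paper we determine, up to polynomial factors, how large the gain from (1.3) can be on operators of the form (1.4) with inactive constraint. We use constant parameters in a range that contains all the constant parameters allowed in [12], and we measure speed by the worst-start halving time of Definition 3.2. Write $\log=\log_2$ and
$$\Psi(H)=H^{\frac12\log H-2\log\log H}.\tag{1.5}$$
For a fixed invertible monotone matrix $N$, the results are as follows.

- If one algorithm has halving time at most $H$, the other has halving time at most $H^{O(1)}\Psi(H)$, uniformly over all $f>0$ for which $A$ is $L$-Lipschitz (Theorem 3.6).
- Unless $N$ is a multiple of the identity, suitable Lipschitz factors $f$ attain this bound up to a polynomial factor, in both directions (Theorem 3.8). This includes the matrix and the feasible set used in [12].
- If $N$ is a multiple of the identity, the gain and the loss are bounded by a constant factor (Corollary 4.1).

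Thus the S-step can accelerate Tseng's method superpolynomially, and it can slow it down by the same amount.

The two algorithms follow the same trajectories to first order, but they cut corners by different amounts. Over a length $\ell$, their paths separate by about $\ell^2$. Hence slow regions can be nested at the scales $\ell,\ell^2,\ell^4,\dots$ so that one algorithm meets all of them, while the other meets at most one at each scale. A coding argument shows that no arrangement does essentially better.

Some of the tools are familiar. The energy estimate is of the type used in [1, 12], and the auxiliary sequence $\xi_n$ is standard for momentum methods [5]. The computation of the drift follows the idea of backward error analysis [6, 8]. The final count is of the kind that occurs in Mahler's problem on partitions into powers of two [4, 9].

Section 2 contains definitions and a counting lemma. Section 3 proves the upper and lower bounds. Section 4 applies them to (1.4).

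## 2. PRELIMINARIES

We write $B(p,r)$ for the closed ball. The notation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout,
$$h=\mu L\in(0,1),\qquad L^*=(1+h)^2+h.$$

**Definition 2.1.** An operator $A:X\to X$ is said to

1. be *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in X$;
2. have *$K$-regular directions* if it has a unique zero $p$ and the field $\nu(x)=-Ax/\|Ax\|$ satisfies
$$\|\nu(x)-\nu(y)\|\le K\,\frac{\|x-y\|}{\|y-p\|}\quad\text{for all }x,y\ne p.\tag{2.1}$$

Both properties are preserved under multiplication by a positive function. Consider the following condition on $F:X\to X$.

**(F)** $F$ is pseudo-monotone and Lipschitz, $Fp=0$, and $\|Fx\|\ge m\|x-p\|$ for some $m>0$ and all $x$.

Under (F), every operator $fF$ with $f>0$ is pseudo-monotone and has $K$-regular directions, with $K=2\operatorname{Lip}(F)/m$.

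**Lemma 2.2** ([12], Proposition 3.2). *Let $A$ be pseudo-monotone and $L$-Lipschitz, and let $p$ solve (1.1). Then $T$ is $L^*$-Lipschitz and, with $u$ as in (1.2),*
$$\|Tz-p\|^2\le\|z-p\|^2-(1-h^2)\|u-z\|^2\quad\text{for all }z\in X.$$

The function $\Psi$ arises from the next lemma.

**Lemma 2.3.** *Let $b\ge1$ and $H\ge4$, and let $U$ be an integer with $\log H\le U\le b\log H$. Let $\sigma_1,\dots,\sigma_M\in[2^{-bH},2^{-U-1}]$, and assume that all the numbers $s_i=\sum_{n<i}\sigma_n$, $1\le i\le M$, are less than $2^{-U}$. Suppose that for each $i$ there is a $1$-Lipschitz function $\phi_i:[0,2^{-U}]\to(0,\infty)$ such that*
$$\int_0^{2^{-U}}\frac{dt}{\phi_i(t)}\le bH,\qquad \phi_i(s_n-s_i)\le b\big(\sigma_n+(s_n-s_i)^2\big)\quad(i\le n\le M).\tag{2.2}$$
*Then $M\le H^c\Psi(H)$, where $c$ depends only on $b$.*

*Proof.* A *$k$-cell* is an interval $[l2^{-k},(l+1)2^{-k})$ with $l\in\mathbb Z$. Its *parent* is the $\lceil k/2\rceil$-cell that contains it. A $k$-cell is *marked* if it contains some $s_n$ with $\sigma_n\le2^{-k}$.

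For $k>U$, consider the $k$-cell of $s_i$. Let $R_k(i)$ be one plus the number of marked $k$-cells that have the same parent and lie to its right. If $\sigma_i\le2^{-k}$, the $k$-cell of $s_i$ is marked, so it is determined by its parent and $R_k(i)$.

Each cell counted by $R_k(i)-1$ contains some $s_n$ with $\sigma_n\le2^{-k}$ and $(s_n-s_i)^2\le2^{-k}$. Its translate by $-s_i$ lies in $[0,2^{-U}]$, and $\phi_i\le(2b+1)2^{-k}$ on that translate. Therefore
$$\sum_{k>U}(R_k(i)-1)\le\int_0^{2^{-U}}\sum_{k>U}2^k\mathbf 1_{\{\phi_i(t)\le(2b+1)2^{-k}\}}\,dt\le\int_0^{2^{-U}}\frac{2(2b+1)}{\phi_i(t)}\,dt\lesssim H.\tag{2.3}$$

Let $J$ be the least positive integer with $2^{J-1}U\ge bH$. Then $2^JU\asymp H$ and $J=\log H-\log\log H+O(1)$. Let $B_j$ be the set of integers in $(2^{j-1}U,2^jU]$. The map $k\mapsto\lceil k/2\rceil$ is two-to-one from $B_{j+1}$ onto $B_j$. Thus, if $k_J$ is uniformly distributed on $B_J$ and $k_j=\lceil k_{j+1}/2\rceil$, each $k_j$ is uniformly distributed on $B_j$. The mean of $\sum_{j=1}^J2^{j-1}UR_{k_j}(i)$ is then $\sum_{U<k\le2^JU}R_k(i)$, which is $O(H)$ by (2.3). So for each $i$ we can choose $k_J$ with
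$$\sum_{j=1}^J2^jR_{k_j}(i)\le c_12^J,\qquad c_1=c_1(b).\tag{2.4}$$

Put $k(i)=\lfloor\log(1/\sigma_i)\rfloor\in(U,bH]$, and assign to $i$ the code
$$\big(k_J,\ k(i),\ R_{k(i)}(i),\ R_{k_1}(i),\dots,R_{k_J}(i)\big).$$
We claim that the code determines the $k(i)$-cell of $s_i$. The $k$-cell of $s_i$ is $[0,2^{-k})$ for $k\le U$, and $\lceil k_1/2\rceil\le U$. So we recover the $k_j$-cells of $s_i$ successively, as long as $k_j\le k(i)$. Since $k_J>k(i)$, there is a first $j$ with $k_j>k(i)$. At that stage we know the $\lceil k_j/2\rceil$-cell of $s_i$, and hence its $\lceil k(i)/2\rceil$-cell. Now $R_{k(i)}(i)$ gives the $k(i)$-cell. Since $\sigma_i>2^{-k(i)-1}$, at most two indices share a code.

The first three entries of a code take $O(H^3)$ values. The number of positive integer vectors satisfying (2.4) is at most the volume of the simplex $\{t\in[0,\infty)^J:\sum2^jt_j\le c_12^J\}$, which is
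$$\frac{(c_12^J)^J}{J!\,2^{J(J+1)/2}}.$$
Consequently,
$$\log M\le\tfrac12J^2-J\log J+O(\log H)=\tfrac12\log^2H-2\log H\log\log H+O(\log H).\qquad\square$$

## 3. MAIN RESULTS

From now on, $A$ is pseudo-monotone and $L$-Lipschitz, it has a unique zero $p$, and $B(p,2)\subset C$.

**Algorithm 3.1** ([12], with constant parameters). Given $x_0=x_1\in B(p,1)$, put
$$\begin{cases}z_n=x_n+\alpha(x_n-x_{n-1}),\\ u_n=P_C(z_n-\mu Az_n),\\ y_n=(1-\beta)z_n+\beta[u_n-\mu(Au_n-Az_n)],\\ w_n=P_C(y_n-\mu Ay_n),\\ x_{n+1}=w_n-\mu(Aw_n-Ay_n).\end{cases}\tag{3.1}$$

We call this the *run* from $x_1$. We assume that $\alpha,\beta\in[0,1)$ satisfy

**(D)** $\quad2(1+\beta^2)L^{*2}\alpha(1+\alpha)\le\beta(1-\beta)(1-\alpha)^2$.

In particular, $\alpha\le1/(8L^{*2})$. Two cases will be compared.

- $\mathsf T$ is Tseng's method, that is, $\alpha=\beta=0$.
- $\mathsf S$ is Algorithm 3.1 with a fixed pair $(\alpha,\beta)$ satisfying (D) and $\beta>0$. The value $\alpha=0$ is allowed.

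Condition (D) covers all constant parameters admitted in [12]. Indeed, condition (D2) of that paper provides $\delta,\sigma>0$ with $W(\alpha+\beta\delta)\le\delta(1-\beta)$, where
$$W=2(1+\beta^{-2})L^{*2}(\alpha(1+\alpha)+\sigma)+\alpha\delta(1-\beta).$$
With $t=\alpha+\beta\delta$, this gives
$$2(1+\beta^{-2})L^{*2}\alpha(1+\alpha)\le\frac{1-\beta}{\beta}\big(1+\alpha^2-\alpha(t+t^{-1})\big)\le\frac{1-\beta}{\beta}(1-\alpha)^2.$$

**Definition 3.2.** The *halving time* of $\mathsf M\in\{\mathsf T,\mathsf S\}$ on $A$ is
$$H_{\mathsf M}(A)=\sup_{0<\|x_1-p\|\le1}\ \inf\big\{n\ge1:\|x_{n+1}-p\|\le\tfrac12\|x_1-p\|\big\}.$$

Below, $(\mathsf M,\mathsf M')$ stands for either $(\mathsf T,\mathsf S)$ or $(\mathsf S,\mathsf T)$.

We may take $C=X$. Indeed, for $C=X$, Proposition 3.3 shows that $z_n,y_n\in B(p,1)$, so the points to be projected lie in $B(p,2)$. The run is therefore the same for every $C\supset B(p,2)$.

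Put $a(x)=\mu\|Ax\|$, which is an $h$-Lipschitz function, and
$$v_n=z_n-x_n,\qquad r_n=Tz_n-z_n=-\mu Au_n,\qquad r_n'=Ty_n-y_n=-\mu Aw_n,$$
$$d_n=x_{n+1}-z_n=\beta r_n+r_n',\qquad e_n=\|r_n\|+\|v_n\|,\qquad \xi_n=z_n+\frac{\alpha}{1-\alpha}v_n.$$
Then $v_1=0$ and
$$v_{n+1}=\alpha(v_n+d_n),\qquad \xi_{n+1}=\xi_n+\frac{d_n}{1-\alpha},\qquad \|d_n\|\le(1+\beta L^*)\|r_n\|.\tag{3.2}$$
The last inequality follows from $d_n=(Ty_n-Tz_n)+r_n$. Moreover,
$$(1-h)a(z_n)\le\|r_n\|\le(1+h)a(z_n),\qquad \beta\|r_n\|+\|r_n'\|\asymp\|r_n\|,\tag{3.3}$$
where we use $r_n'=r_n$ if $\beta=0$. Hence the points $x_n,z_n,u_n,y_n,w_n,\xi_n,x_{n+1},z_{n+1},\xi_{n+1}$ lie within $O(e_n)$ of each other, and $a\lesssim e_n$ at each of them. Implied constants may depend on $h$ and on the parameters of $\mathsf S$, and also on $K$ when (2.1) is assumed.

**Proposition 3.3.** *In every run, $x_n,z_n,y_n,\xi_n\in B(p,\|x_1-p\|)$, and $\sum_ne_n^2\lesssim\|x_1-p\|^2$.*

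*Proof.* Take $p=0$. Lemma 2.2 and (3.3), applied at $z_n$ and at $y_n$, give $\|x_{n+1}\|^2\le\|z_n\|^2-D_n$, where
$$D_n=\beta(1-\beta)\|r_n\|^2+\frac{1-h}{1+h}\big(\beta\|r_n\|^2+\|r_n'\|^2\big).$$
Equivalently, $2\langle z_n,d_n\rangle\le-\|d_n\|^2-D_n$. By (3.2),
$$(1-\alpha)^2(\|\xi_{n+1}\|^2-\|\xi_n\|^2)\le2\alpha\langle v_n,d_n\rangle+\alpha\|d_n\|^2-(1-\alpha)D_n.$$
We also have
$$2\alpha\langle v_n,d_n\rangle\le(1-\alpha)\|v_n\|^2+\frac{\alpha^2\|d_n\|^2}{1-\alpha},\qquad \|v_{n+1}\|^2\le\alpha\|v_n\|^2+\frac{\alpha^2\|d_n\|^2}{1-\alpha}.$$
For $k>1$, put $\Gamma_n=(1-\alpha)^2\|\xi_n\|^2+k\|v_n\|^2$. Then
$$\Gamma_{n+1}-\Gamma_n\le-(k-1)(1-\alpha)\|v_n\|^2+\frac{\alpha(1+k\alpha)}{1-\alpha}\|d_n\|^2-(1-\alpha)D_n.$$
By (D) and (3.2), $\alpha(1+\alpha)\|d_n\|^2\le(1-\alpha)^2\beta(1-\beta)\|r_n\|^2$. The second term of $D_n$ is $\asymp\|r_n\|^2$. Fixing $k$ close to $1$, we get $\Gamma_n-\Gamma_{n+1}\gtrsim e_n^2$.

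Since $\Gamma_1=(1-\alpha)^2\|x_1\|^2$, this proves the bound on the sum and $\|\xi_n\|\le\|x_1\|$. The remaining inclusions follow from $x_n=\alpha x_{n-1}+(1-\alpha)\xi_n$, $z_n=\alpha x_n+(1-\alpha)\xi_n$ and $\|Tz_n\|\le\|z_n\|$. $\square$

Next we show that, while the direction changes little, inertia cannot carry a run across a region where $a$ is small. Let $\Pi_n$ be the broken line through $z_n,y_n,x_{n+1},z_{n+1}$.

**Proposition 3.4.** *There is $\varepsilon_0=\varepsilon_0(h)>0$ for which the following hold.*

*(a) If $\|v_n\|>a(z_n)$, then $\|v_{n+1}\|\le\frac12\|v_n\|$.*

*(b) Suppose that $\|v_n\|\le a(z_n)$, that $z_n,u_n,y_n,w_n\ne p$, and that*
$$\|\nu(u_n)-\nu(z_n)\|\le\varepsilon_0,\qquad\|\nu(w_n)-\nu(y_n)\|\le\varepsilon_0.\tag{3.4}$$
*Then $\|v_{n+1}\|\le\frac12a(x_{n+1})\le a(z_{n+1})$. Moreover, $\Pi_n$ has length $\asymp a(z_n)$, and $a\asymp a(z_n)$ on $\Pi_n$.*

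*Proof.* (a) By (3.2) and (3.3), $\|d_n\|\le2L^{*2}\|v_n\|$. Hence $\|v_{n+1}\|\le3\alpha L^{*2}\|v_n\|\le\frac12\|v_n\|$.

(b) Let $y=z_n+\theta r_n$ with $\theta\in[0,1]$, and put $k=\theta a(u_n)/a(z_n)$. Then $\|y-z_n\|=ka(z_n)$ and $\|y-u_n\|\le(|1-k|+\varepsilon_0)a(z_n)$. Comparing $a(y)$ with $a(z_n)$ and with $a(u_n)\ge ka(z_n)$, we obtain
$$\frac{a(y)}{a(z_n)}\ge\max\{1-hk,\ k-h|1-k|\}-\varepsilon_0\ge\frac{1+h-h^2}{1+2h}-\varepsilon_0.$$
For the last step, note that the first entry of the maximum decreases in $k$, the second increases, and they agree at $k=(1+h)/(1+2h)$. The final fraction exceeds $1/L^*$. We let $\varepsilon_0$ be the difference.

Thus $a\ge a(z_n)/L^*$ on $[z_n,y_n]$. In the same way, $a\ge a(y_n)/L^*$ on $[y_n,x_{n+1}]$. It follows that
$$\|v_{n+1}\|\le\alpha\big(3a(z_n)+L^*a(y_n)\big)\le4\alpha L^{*2}a(x_{n+1})\le\tfrac12a(x_{n+1}).$$
So $a\ge\frac12a(x_{n+1})$ on $[x_{n+1},z_{n+1}]$, and $a\ge a(z_n)/(2L^{*2})$ on $\Pi_n$. The remaining estimates follow from (3.2), (3.3) and the Lipschitz continuity of $a$. $\square$

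**Proposition 3.5.** *Let $A$ have $K$-regular directions, and let $H_{\mathsf M}(A)\le H$. There is $\ell_*>0$, depending only on $h$, $K$ and the parameters of $\mathsf S$, with the following property. If $\frac13\le\|q-p\|\le1$ and $a(q)\le\ell_*$, then some $1$-Lipschitz path $\zeta:[0,\ell_*]\to X\setminus\{p\}$ satisfies*
$$\|\zeta(t)-q-t\nu(q)\|\lesssim t\,(t+a(q)),\qquad\int_0^{\ell_*}\frac{dt}{a(\zeta(t))}\lesssim H.\tag{3.5}$$
*In particular, $a(q)\ge2^{-O(H)}$.*

*Proof.* Run $\mathsf M$ from $q$. Let $\zeta$ be the concatenation of $\Pi_1,\Pi_2,\dots$, parametrized by arc length, and let $t_n$ be the parameter of $z_n$. Within $H$ iterations the run reaches distance at least $1/6$ from $q$. So, for $\ell_*\le1/6$, the path is defined on $[0,\ell_*]$, and at most $H$ indices satisfy $t_n<\ell_*$.

For such an index, $\|v_n\|\le t_n$ and $a(z_n)\le a(q)+t_n$. Hence $z_n,u_n,y_n,w_n$ are within $O(a(q)+t_n)$ of $q$. If $\ell_*$ is small, they differ from $p$. By (2.1), the values of $\nu$ at these points are within $O(a(q)+t_n)$ of $\nu(q)$.

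The sides $\beta r_n$, $r_n'$ and $v_{n+1}$ of $\Pi_n$ are nonnegative combinations of the vectors $\nu(u_k),\nu(w_k)$ with $k\le n$. Thus $\|\zeta'(t)-\nu(q)\|\lesssim a(q)+t$ almost everywhere, which gives the first estimate.

For small $\ell_*$, (3.4) holds at all these indices. Since $v_1=0$, Proposition 3.4(b) applies inductively, and each $\Pi_n$ contributes $O(1)$ to the integral. This gives the second estimate. Finally, $a(\zeta(t))\le a(q)+t$, so $\log(1+\ell_*/a(q))\lesssim H$. $\square$

We can now prove the upper bound.

**Theorem 3.6.** *Let $A:X\to X$ be pseudo-monotone and $L$-Lipschitz, with $K$-regular directions and zero $p$, and let $B(p,2)\subset C$. If $H\ge4$ and $H_{\mathsf M}(A)\le H$, then*
$$H_{\mathsf M'}(A)\le H^c\,\Psi(H),$$
*where $c$ depends only on $h$, $K$ and the parameters of $\mathsf S$.*

*Proof.* Fix a run of $\mathsf M'$, and let $D=\|x_1-p\|\in(0,1]$. Replace $A$ by $x\mapsto D^{-1}A(p+Dx)$. This preserves the hypotheses, so we may assume $p=0$ and $\|x_1\|=1$. Let $\tau$ be an integer with $\|x_n\|>\frac12$ for all $n\le\tau$. We must bound $\tau$.

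Put $U=\lceil\log H\rceil+U_0$ and $\ell=2^{-U}$, where $U_0$ is a large integer constant to be chosen. Call $n\le\tau$ *small* if $e_n\le\ell^2$. By Proposition 3.3, only $O(\ell^{-4})$ indices are not small. Hence the small indices form $O(\ell^{-4})$ blocks of consecutive integers. Fix one block.

If $U_0$ is large, then at each small index (3.4) holds, and Proposition 3.5 applies to $q=z_n$ and to $q=\xi_n$. In particular, $a(z_n)\ge2^{-O(H)}$. By Proposition 3.4(a), the inequality $\|v_n\|>a(z_n)$ can persist for only $O(H)$ indices at the start of the block. Once it fails, it fails for the rest of the block, by Proposition 3.4(b).

Discard these initial indices and number the remaining ones $1,\dots,M$. For them, put
$$\sigma_n=\frac{\beta\|r_n\|+\|r_n'\|}{1-\alpha},\qquad s_n=\sum_{k<n}\sigma_k.$$
Then $\sigma_n\asymp e_n\asymp a(z_n)$, so $2^{-O(H)}\le\sigma_n\lesssim\ell^2$.

Let $\zeta_i$ be the path given by Proposition 3.5 for $q=\xi_i$, and put $\phi_i=a\circ\zeta_i$. This function is positive and $1$-Lipschitz. Let $n>i$ and $t=s_n-s_i\le\ell_*$. By (3.2),
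$$\xi_n-\xi_i=\frac1{1-\alpha}\sum_{k=i}^{n-1}\big(\beta\|r_k\|\nu(u_k)+\|r_k'\|\nu(w_k)\big).$$
The points $u_k,w_k$ in this sum are within $O(t)$ of $\xi_i$. So (2.1) gives $\|\xi_n-\xi_i-t\nu(\xi_i)\|\lesssim t^2$. Also $a(\xi_i)\lesssim\sigma_i\le t$, and (3.5) yields $\|\zeta_i(t)-\xi_n\|\lesssim t^2$. Since $a(\xi_n)\lesssim\sigma_n$, we conclude that
$$\phi_i(s_n-s_i)\lesssim\sigma_n+(s_n-s_i)^2,\qquad\int_0^{\ell_*}\frac{dt}{\phi_i(t)}\lesssim H.\tag{3.6}$$
The first estimate also holds for $n=i$. None of the implied constants so far depends on $U_0$.

Suppose that $s_M\ge\ell$. Then each point of $[0,\ell]$ is within $O(\ell^2)$ of some $s_n\le\ell$. By (3.6), $\phi_1\lesssim\ell^2$ on $[0,\ell]$, and hence $1/\ell\lesssim H$. We fix $U_0$ so large that this is impossible and that all $\sigma_n\le\ell/2$.

Thus $s_M<\ell$, and Lemma 2.3 gives $M\le H^{O(1)}\Psi(H)$. Summing over the blocks,
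$$\tau\lesssim H^4\big(H+H^{O(1)}\Psi(H)\big).\qquad\square$$

We turn to the lower bound. Let $X=\mathbb R^d$, and let $F$ satisfy (F) and the following condition, which says that some trajectory of $F$ is curved.

**(G)** $F$ is of class $C^2$ near a point $q$ with $0<\|q-p\|<1$, and $F'(q)Fq$ is not a multiple of $Fq$.

Put $V=-F/\|Fq\|$ and $\nu_0=Vq$. Let $P$ be the orthogonal projection onto $\nu_0^\perp$. By (G),
$$\kappa=PV'(q)\nu_0\ne0.$$
Near $q$ we use the following coordinates. Put $s(x)=\langle x-q,\nu_0\rangle$. Let $q+\eta(x)$, with $\eta(x)\in\nu_0^\perp$, be the point where the local trajectory of $V$ through $x$ meets the hyperplane $s=0$. Then $(s,\eta)$ is a $C^2$ chart, and
$$\eta'(q)=P,\qquad\eta'(x)Vx=0.\tag{3.7}$$

Let $\gamma>0$ be small and $Q=\{|s|\le2\gamma,\ \|\eta\|\le2\gamma\}$. A *weight* is a $3\gamma$-Lipschitz function $g:X\to(0,\gamma^2]$ that equals $\gamma^2$ outside $Q$. A weight defines an operator by
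$$\mu A=-gV.\tag{3.8}$$
This is a positive multiple of $F$. It is $O(\gamma)$-Lipschitz, and hence $L$-Lipschitz for small $\gamma$. Until the end of this section, implied constants may depend on $F$, $q$ and $\mu$, but not on $\gamma$ or $g$.

For the parameters $(\alpha,\beta)$ of either algorithm, put
$$B=\frac{1+\beta}{1-\alpha},\qquad\lambda=\frac12+\frac1{2(1+\beta)}\left(\beta(1-\beta)-\frac{(1+\beta)^2\alpha(1+\alpha)}{(1-\alpha)^2}\right).$$
Since $(1+\beta)^2<2(1+\beta^2)L^{*2}$, condition (D) gives
$$\lambda_{\mathsf S}>\lambda_{\mathsf T}=\tfrac12.\tag{3.9}$$

**Proposition 3.7.** *Let $\gamma$ be small and $n_0=\lceil\log(1/\gamma)\rceil$. Consider a run for (3.8), and put $g_n=g(z_n)$. Then $e_n\lesssim g_n$ for all $n$. If $n>n_0$ and $\|z_n-q\|\le10\gamma$, then*
$$s(\xi_{n+1})-s(\xi_n)=(1+O(\gamma))Bg_n,\qquad\eta(\xi_{n+1})-\eta(\xi_n)=(\lambda\kappa+O(\gamma))Bg_n^2.\tag{3.10}$$

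*Proof.* Since $V$ is bounded on $B(p,1)$, we have $\|d_n\|\le c_2g_n$ for a constant $c_2$. Suppose that $\|v_n\|\le c_2g_n$. Then $\|z_{n+1}-z_n\|\lesssim g_n$, so $g_{n+1}=(1+O(\gamma))g_n$. Hence $\|v_{n+1}\|\le2\alpha c_2g_n\le c_2g_{n+1}$. By induction, $e_n\lesssim g_n\le\gamma^2$.

Now let $n>n_0$ and $\|z_n-q\|\le10\gamma$. Since $n_0\gamma^2\le\gamma$, the iterations $k=n-n_0,\dots,n$ take place within $O(\gamma)$ of $q$. For these $k$, each of the vectors $r_k$, $r_k'$, $u_k-z_k$, $w_k-y_k$ equals $g_k(\nu_0+O(\gamma))$. Therefore
$$\frac{v_{k+1}}{g_{k+1}}=\alpha\Big(\frac{v_k}{g_k}+(1+\beta)\nu_0\Big)+O(\gamma).$$
As $\alpha^{n_0}\le\gamma$, we get $v_n=g_n(\alpha B\nu_0+O(\gamma))$. The first formula in (3.10) follows from (3.2).

Join $\xi_n$ to $\xi_{n+1}$ by a path $\xi(t)$, $0\le t\le B$, with velocity $r_n$ for time $\beta/(1-\alpha)$ and then velocity $r_n'$ for time $1/(1-\alpha)$. Put $\omega(t)=u_n$ on the first part and $\omega(t)=w_n$ on the second, so that $\dot\xi=g(\omega)V\omega$. By (3.7),
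$$\frac{d}{dt}\eta(\xi)=g(\omega)\,\eta'(\xi)(V\omega-V\xi)=g_nPV'(q)(\omega-\xi)+O(\gamma g_n^2).$$
Up to errors $O(\gamma g_n)$, the time averages of $\omega-z_n$ and $\xi-z_n$ are, respectively,
$$\frac{1+2\beta}{1+\beta}\,g_n\nu_0\qquad\text{and}\qquad\Big(\frac{\alpha^2B}{1-\alpha}+\frac B2\Big)g_n\nu_0.$$
Their difference is $\lambda g_n\nu_0$. Integration gives the second formula. $\square$

Given consecutive indices at which (3.10) holds, we define their *track* to be the piecewise affine function $Y$ that interpolates the points $(s(\xi_n),\eta(\xi_n))$, including the last endpoint. Write $g(s,\eta)$ for $g$ in the chart. On the $n$th piece of the track, $g(s,Y(s))=(1+O(\gamma))g_n$. Hence
$$Y'(s)=(\lambda\kappa+O(\gamma))\,g(s,Y(s))\quad\text{a.e.},\qquad\text{number of indices}\asymp\int\frac{ds}{g(s,Y(s))}.\tag{3.11}$$

**Theorem 3.8.** *Let $F:\mathbb R^d\to\mathbb R^d$ satisfy (F) and (G), and let $B(p,2)\subset C$. There is a constant $c$ such that, for every sufficiently large $H$, there is a Lipschitz function $f>0$ for which $A=fF$ is pseudo-monotone and $L$-Lipschitz, and*
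$$H_{\mathsf M}(A)\le H,\qquad H_{\mathsf M'}(A)\ge H^{-c}\,\Psi(H).$$

*Proof.* Let $J\ge1$ be an integer. The number $\gamma$ will be small and independent of $J$.

*Step 1: nested intervals.* Put $\ell_0=\gamma$ and, for $0\le j<J$,
$$m_j=2^{J-j},\qquad\Lambda_j=\ell_j/m_j,\qquad\ell_{j+1}=\gamma^2\Lambda_j^2.$$
By induction,
$$\log(1/\ell_j)+2J+2\log(1/\gamma)\le2^j\big(2J+3\log(1/\gamma)\big).\tag{3.12}$$
The interval of level $0$ is $[-\gamma,\gamma]$. An interval of level $j<J$, with centre $s_0$ and half-length $\ell_j$, has $m_j$ *children*. These are the intervals of level $j+1$ with half-length $\ell_{j+1}$ and centres
$$s_0+\Big(i-\frac{m_j+1}2\Big)\Lambda_j,\qquad1\le i\le m_j.$$
They lie in the middle half of the given interval, and are separated by gaps of length at least $\Lambda_j/2$.

Let $E$ be the set of the $2^{J(J+1)/2}$ centres of level $J$, and put
$$\rho(s)=\min\{\gamma,\ \ell_J+\operatorname{dist}(s,E)\}.$$

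*Step 2: a slow run of $\mathsf M'$.* Consider first the weight given on $Q$ by
$$g^0=\gamma\min\big\{\gamma,\max\{\rho(s),\|\eta\|-\gamma\}\big\}.$$
It equals $\gamma\rho(s)$ where $\|\eta\|\le\gamma$. Run $\mathsf M'$ for this weight from the point with coordinates $(-4\gamma,0)$.

The first $n_0$ iterations change the coordinates by $O(n_0\gamma^2)$, which is less than $\gamma/4$. After that, (3.10) applies, and the track has slope $O(\gamma^2)$. Since $g^0\ge\gamma\ell_J$, the track passes $s=3\gamma$ after finitely many iterations, and until then it stays in $\|\eta\|\le\gamma/2$. Stop the run there. Let $R$ be its track, extended by constants to $\mathbb R$. Then $R$ is $1$-Lipschitz and
$$R'(s)=(\lambda_{\mathsf M'}\kappa+O(\gamma))\,\gamma\rho(s)\quad\text{a.e. on }[-3\gamma,3\gamma].\tag{3.13}$$

Define the final weight on $Q$ by
$$g=\gamma\min\big\{\gamma,\max\{\rho(s),\|\eta-R(s)\|\}\big\},$$
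and let $A$ be given by (3.8).

The finite run just described is also a run for $g$. Indeed, its first $n_0$ iterations take place outside $Q$. In a later iteration, each point where the operator is evaluated lies within $O(\gamma\rho(s))$ of $\xi_n$, where $s$ is the first coordinate of that point. Since $\xi_n$ is on the graph of $R$, we have $\|\eta-R(s)\|\le\rho(s)$ at that point. Hence $g=g^0$ there.

A piece of the track that passes over a point of $E$ has length $O(\gamma\ell_J)$. So every interval of level $J$ contains a whole piece. The run stays within $O(\gamma)$ of $q$, so it does not halve the distance to $p$. Thus
$$H_{\mathsf M'}(A)\ge2^{J(J+1)/2}.\tag{3.14}$$

*Step 3: a track of $\mathsf M$ meets at most one child.* Consider any run of $\mathsf M$ for $A$, and a finite block of consecutive indices $n>n_0$ with $z_n\in Q$. Its track $Y$ is defined on an interval $I_Y\subset[-3\gamma,3\gamma]$. Put $\delta=Y-R$ and $G(s)=g(s,Y(s))$. Then $\gamma\rho\le G\le\gamma(\rho+\|\delta\|)$. By (3.11) and (3.13),
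$$\delta'=\big((\lambda_{\mathsf M}-\lambda_{\mathsf M'})\kappa+O(\gamma)\big)\gamma\rho+O(\gamma\|\delta\|).\tag{3.15}$$

Say that $Y$ *meets* an interval of level $j+1$ if $\|\delta(s)\|\le\ell_{j+1}$ at some point $s\in I_Y$ of that interval. Suppose that $Y$ meets two children of one interval of level $j$, at points $s_1<s_2$. Between them lies a gap of length at least $\Lambda_j/2$ that is disjoint from $E$. Therefore
$$W:=\gamma\int_{s_1}^{s_2}\rho\,ds\ge\frac{\gamma\Lambda_j^2}{16}=\frac{\ell_{j+1}}{16\gamma}.$$
Let $\Delta=\max_{[s_1,s_2]}\|\delta\|$. Integrating (3.15) gives $\Delta\le\ell_{j+1}+O(W)+O(\gamma^2\Delta)$, so $\Delta\lesssim W$. Integrating once more,
$$32\gamma W\ge2\ell_{j+1}\ge\|\delta(s_2)-\delta(s_1)\|\ge\big(|\lambda_{\mathsf M}-\lambda_{\mathsf M'}|\,\|\kappa\|-O(\gamma)\big)W.$$
For small $\gamma$, this contradicts (3.9). Hence $Y$ meets at most one child of each interval. We now fix $\gamma$, and let the implied constants depend on it.

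*Step 4: every run of $\mathsf M$ is fast.* Let $\Theta_j$ be the largest value of $\int_{I\cap I_Y}ds/G$ over the intervals $I$ of level $j$. Since $G\ge\gamma\ell_J$, we have $\Theta_J\le2/\gamma$.

Let $I$ have level $j<J$. On a child of $I$ that $Y$ does not meet, $G\ge\gamma\ell_{j+1}$. Such a child contributes at most $2/\gamma$.

Next let $s\in I$ lie in no child, and let $t\in[\ell_{j+1},\ell_j]$ be its distance to the nearest centre of a child of $I$. The points of $E\cap I$ lie in the middle halves of the children. The other points of $E$ lie in the middle halves of other intervals of level $j$. Hence $\rho(s)\ge t/2$. These points $s$ contribute $O(m_j\log(\ell_j/\ell_{j+1}))$ in total.

By Step 3 and (3.12),
$$\Theta_j\le\Theta_{j+1}+O\big(m_j\log(1/\ell_{j+1})\big)\le\Theta_{j+1}+O(J2^J).$$
Thus $\Theta_0\lesssim J^22^J$. Outside $[-\gamma,\gamma]$ we have $G\ge\gamma^2/2$. By (3.11), the block has $O(J^22^J)$ indices.

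Now let $\|x_n-p\|>\frac12\|x_1-p\|$ for all $n\le\tau$. If $n\le\tau$ and $z_n\notin Q$, then (F) gives
$$e_n\gtrsim a(z_n)\gtrsim\|z_n-p\|\ge\|x_n-p\|-e_n,$$
and so $e_n\gtrsim\|x_1-p\|$. By Proposition 3.3, there are $O(1)$ such indices. The other indices in $(n_0,\tau]$ therefore form $O(1)$ blocks of the kind just considered. Hence
$$H_{\mathsf M}(A)\le c_3J^22^J,\tag{3.16}$$
with $c_3\ge1$ independent of $J$.

Finally, take $J=\lfloor\log H-2\log\log H-\log c_3\rfloor$. Then (3.16) gives $H_{\mathsf M}(A)\le H$, while (3.14) gives
$$\log H_{\mathsf M'}(A)\ge\tfrac12J^2\ge\tfrac12\log^2H-2\log H\log\log H-O(\log H).\qquad\square$$

## 4. EXAMPLES

We apply the two theorems to the operators (1.4). Let $N$ be an invertible $d\times d$ matrix, not necessarily symmetric, with $\langle Nx,x\rangle\ge0$ for all $x$. Let $B(p,2)\subset C\subset\mathbb R^d$. Define
$$\Phi(H)=\sup\big\{H_{\mathsf M'}(A):\ Ax=f(x)N(x-p),\ f>0,\ A\text{ is }L\text{-Lipschitz},\ H_{\mathsf M}(A)\le H\big\}.$$

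**Corollary 4.1.** *For both orders of the two algorithms, the following hold as $H\to\infty$.*

*(a) If $N$ is not a multiple of the identity, then $\Phi(H)=H^{\frac12\log H-2\log\log H+O(1)}$.*

*(b) If $N$ is a multiple of the identity, then $H_{\mathsf S}(A)\asymp H_{\mathsf T}(A)$ uniformly in $f$, and $\Phi(H)\asymp H$.*

*Proof.* (a) The operator $Fx=N(x-p)$ satisfies (F). Choose $q$ with $\|q-p\|=\frac12$ such that $q-p$ is not an eigenvector of $N$. Since $N$ is invertible, $N^2(q-p)$ is not a multiple of $N(q-p)$. So (G) holds, and Theorems 3.6 and 3.8 apply.

(b) A run stays on the line through $p$ and $x_1$. Identify this line with $\mathbb R$ so that $p=0$ and $x_1>0$. For $x>0$ we have $\mu Ax=a(x)\in(0,hx]$.

If $z_n>0$, then $u_n,y_n,w_n,x_{n+1}$ are positive, and (3.4) holds trivially. By induction, Proposition 3.4(b) applies at every index and $0<z_{n+1}\le x_{n+1}\le z_n$. It also gives $\int_{z_{n+1}}^{z_n}dx/a(x)\asymp1$. Hence, for either algorithm, the number of iterations needed to reach $x_1/2$ is
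$$\asymp1+\int_{x_1/2}^{x_1}\frac{dx}{a(x)}.$$
This proves the first assertion. For a small constant $f$, the last expression is $\asymp1/f$, which gives the second. $\square$

**Example 4.2.** The experiment in [12] uses $C=[-5,5]^3$ and an operator (1.4) with
$$N=\begin{pmatrix}1&0&-1\\0&3/2&0\\-1&0&2\end{pmatrix},\qquad p=(1,-4/3,0).$$
This matrix is positive definite and is not a multiple of the identity, and $B(p,2)\subset C$. So Corollary 4.1(a) applies to every $\mu\in(0,1/L)$ and every pair $(\alpha,\beta)$ satisfying (D) with $\beta>0$.

For each large $H$, by changing only the scalar factor $f$, we obtain a problem on which $\mathsf S$ halves the error within $H$ iterations from every point of $B(p,1)$, while Tseng's method needs at least $H^{-c}\Psi(H)$ iterations from some point. Another factor reverses the roles. Both operators satisfy the assumptions of [12, Theorem 3.4], since weak continuity is automatic in $\mathbb R^3$.

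**Remark 4.3.** The factor used in [12] is smooth, whereas ours are only Lipschitz. This is necessary in the following sense. If $F$ satisfies (F), $f>0$ has a Lipschitz gradient, and $A=fF$ is $L$-Lipschitz, then $H_{\mathsf M'}(A)\lesssim H_{\mathsf M}(A)^4$. Here the constant depends also on $\mu$, $F$ and $\operatorname{Lip}(\nabla f)$.

To see this, put $H=H_{\mathsf M}(A)$ and run $\mathsf M$ from a point $q\in B(p,1)\setminus\{p\}$. Since $f>0$, we have $\|\nabla f\|^2\le2\operatorname{Lip}(\nabla f)f$, so $\sqrt f$ is Lipschitz. Thus $f\lesssim f(q)$ on $B(q,\sqrt{f(q)})$. As long as $z_n$ stays in this ball, each iteration moves the iterates by $O(f(q)\|q-p\|)$. Within $H$ iterations the run either leaves the ball or moves by $\frac12\|q-p\|$. In both cases $f(q)\gtrsim H^{-2}$. Hence every run of $\mathsf M'$ satisfies $e_n\gtrsim H^{-2}\|x_n-p\|$, and Proposition 3.3 gives the claim.

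## 5. CONCLUSIONS

We have determined, up to polynomial factors, how much the inertial normal S-step can change the halving time of Tseng's method on Lipschitz positive rescalings of an invertible monotone affine operator. Unless the matrix is a multiple of the identity, the extreme change is from $H$ to $H^{\frac12\log_2H-2\log_2\log_2H+O(1)}$, and it occurs in both directions. On such a class, no theorem can guarantee that the algorithm of [12] is within a polynomial of Tseng's method, and no example can show an exponential advantage.

These results concern worst starting points, a common step size, constant parameters satisfying (D), and an inactive constraint. They do not cover variable parameters or solutions on the boundary of $C$.

## REFERENCES

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001) 3–11.

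[2] R.I. Boţ, E.R. Csetnek and P.T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *Eur. J. Oper. Res.* **287** (2020) 49–60.

[3] R.I. Boţ, M. Sedlmayer and P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886 (2020).

[4] N.G. de Bruijn, On Mahler's partition problem. *Indag. Math.* **10** (1948) 210–220.

[5] E. Ghadimi, H.R. Feyzmahdavian and M. Johansson, Global convergence of the heavy-ball method for convex optimization. In: *Proc. European Control Conference* (2015) 310–315.

[6] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd edition. Springer, Berlin (2006).

[7] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Matecon* **12** (1976) 747–756.

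[8] N.B. Kovachki and A.M. Stuart, Continuous time analysis of momentum methods. *J. Mach. Learn. Res.* **22** (2021), paper 17.

[9] K. Mahler, On a special functional equation. *J. London Math. Soc.* **15** (1940) 115–123.

[10] B.E. Rhoades and Z. Xue, Comparison of the rate of convergence among Picard, Mann, Ishikawa, and Noor iterations applied to quasicontractive maps. *Fixed Point Theory Appl.* **2010** (2010) 169062.

[11] D.R. Sahu, Applications of the S-iteration process to constrained minimization problems and split feasibility problems. *Fixed Point Theory* **12** (2011) 187–204.

[12] D.R. Sahu and A.K. Singh, Inertial normal S-type Tseng's extragradient algorithm for solution of variational inequality problems. *RAIRO Oper. Res.* **55** (2021) 2165–2180.

[13] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000) 431–446.

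[14] C. Zălinescu, On Berinde's method for comparing iterative processes. *Fixed Point Theory Algorithms Sci. Eng.* **2021** (2021), article 2.
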